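# Exact Learning of μ-Perceptron Networks from Dependent Inputs, up to the Uniqueness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Marchand and Hadjifaradji showed that constant depth μ-perceptron networks with weights in $\{-1,0,+1\}$ can be exactly learned from random examples when the input variables are independent. We remove the independence assumption. Our algorithm works under any unknown Markov random field of bounded order and width whose conditional distributions obey a modified log-Sobolev inequality. It allows any depth, integer weights of any fixed size, and classification noise. Its running time is polynomial in the number of variables and in $1/\rho$, where $\rho$ is the least probability with which freezing a relevant variable changes the output. At constant depth, the nondegeneracy condition of Marchand and Hadjifaradji makes $1/\rho$ polynomial. For ferromagnetic Ising models of degree $\Delta$ and coupling $\beta$, the range of the result is sharp. Learning takes polynomial time when $(\Delta-1)\tanh\beta<1$. When $(\Delta-1)\tanh\beta>1$, exact learning needs $\exp(n^{\Omega(1)})$ examples already at depth three, and approximate learning at constant depth is cryptographically hard.

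## 1 INTRODUCTION

A μ-perceptron network is a tree of perceptrons that reads each input variable at most once. Such networks can be learned with membership queries [13], but learning them from arbitrarily distributed examples is cryptographically hard [15, 16]. Positive results for random examples have therefore restricted the distribution. They cover read-once majority formulas [10], read-once AND/OR formulas [21] and generalized μ-perceptron decision lists [11]. Closest to this paper, Marchand and Hadjifaradji [18] exactly learn constant depth networks with weights in $\{-1,0,+1\}$. All of these methods assume a *product* distribution. The tests of [18], for instance, need influences to factor along a path of the network. With correlated inputs this fails, and even an irrelevant variable may be correlated with the output.

Learning under Markov random fields was proposed by Kanade and Mossel [14]. Juntas can now be learned under smoothed fields [4], and low degree approximation gives quasipolynomial algorithms for $\mathsf{AC}^0$ under several high temperature models [3, 9]. These results do not identify layered threshold networks. Here we identify μ-perceptron networks in polynomial time under a family of fields that contains the product distributions and the bounded degree Ising models of the whole tree uniqueness range. We also lift the restrictions of [18] to constant depth and unit weights (Theorems 1 and 2), and we show that the uniqueness threshold cannot be crossed (Theorems 3 and 4). The degree of our polynomial is large and grows with the weight bound. We do not treat the critical coupling itself.

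We keep the bottom-up construction with meta-variables of [21, 18]. As in [4], an unsupervised phase comes first; ours uses the algorithm of Klivans and Meka [17]. The new ingredient is a pair of tests that vanish on the true structure under *every* distribution. We prove that they detect a wrong structure with an inverse polynomial gap, at any depth. The reason is that a failure is always witnessed by a bounded number of events on disjoint sets of variables, and under our fields such events often occur together.

## 2 DEFINITIONS

A *perceptron* with children $c_j$, weights $w_j$ and threshold $\theta$ outputs 1 iff $\sum_j w_jc_j\ge\theta$. Weights are integers with $|w_j|\le W$, so we may take $\theta$ to be an integer. A *μ-perceptron network* is a rooted tree of perceptrons whose leaves are distinct variables among $x_1,\dots,x_n$. A *node* is a variable or a perceptron. A node is *pivotal* for an ancestor $h$, on a given input, if forcing it to 0 and to 1 gives different values at $h$.

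For $x\in\{0,1\}^n$, we write $x^i$ and $x^A$ for $x$ with variable $i$, or all variables of $A$, flipped. We write $x^{S\leftarrow a}$ for $x$ with the variables of $S$ set to $a$.

A *Markov random field* of order $t$ and width $\lambda$ is a distribution
$$D(x)\propto\exp\Big(\sum_{1\le|e|\le t}J_e\chi_e(x)\Big),\qquad \chi_e(x)=\prod_{i\in e}(2x_i-1),$$
with $\sum_{e\ni i,\,|e|\ge2}|J_e|\le\lambda$ for every $i$. The external fields $J_{\{i\}}$ are unrestricted. Order 2 gives the *Ising models*.

Let $\mathrm{Ent}(\phi)=E[\phi\ln\phi]-E\phi\ln E\phi$, and let $\mathrm{Cov}_i$ denote covariance given all variables but $x_i$. A distribution obeys the *modified log-Sobolev inequality* with constant $C\ge1$ if every real function $G$ satisfies
$$\mathrm{Ent}(e^G)\le C\sum_iE\,\mathrm{Cov}_i(e^G,G).\tag{1}$$
The family $\mathcal M(t,\lambda,C)$ consists of the fields of order $t$ and width $\lambda$ that obey (1), and still obey it after conditioning on the values of any set of variables. It contains:

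* product distributions, with $\lambda=0$ and $C=1$;
* Ising models of width $\lambda<1/2$ with arbitrary external fields, with $C=1/(1-2\lambda)$ [1];
* Ising models on graphs of maximum degree $\Delta\ge3$ with bounded external fields and coupling $J_e=\beta$ on every edge, where $(\Delta-1)\tanh|\beta|<1$. Here $C$ depends only on $\Delta$, $\beta$ and the field bound [6, 5].

The target $f$ has *relevance at least* $\rho$, where $0<\rho\le1/2$, if
$$\Pr\big(x_i=a\text{ and }f(x)\ne f(x^i)\big)\ge\rho$$
for $a=0,1$ and every variable $x_i$ on which $f$ depends. The left side is the distance from $f$ to the network obtained by freezing $x_i$ to $1-a$. Hence no exact learner can avoid a polynomial dependence on $1/\rho$. As in [18], $\epsilon_s$ denotes the least probability of a value of a variable or of a nonconstant perceptron.

The learner receives independent examples $x\sim D$ labeled by $f(x)$. Each label is flipped independently with probability $\eta\le\eta_0<1/2$. The learner knows $W,t,\lambda,C,\rho,\eta_0$, but not $D$ or its graph. It *exactly learns* $f$ if, with probability at least $1-\delta$, it returns a network equal to $f$ on all of $\{0,1\}^n$.

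We regard $W,t,\lambda,C$ as constants. A quantity is *large* if it is at least $(\rho/n)^K$ for some $K$ depending only on these constants. An event is large if its probability is. Every such $K$ below can be computed from the proofs.

## 3 THE LEARNING ALGORITHM

Call a network *positive* if its weights lie in $\{1,\dots,W\}$, each perceptron has at least two children, and the output depends on every leaf. The negation of a perceptron is a perceptron with the opposite weights, so negative signs can be pushed to the leaves. Irrelevant leaves can be frozen, constants absorbed into thresholds, and perceptrons with one child removed. Thus a nonconstant target becomes positive once some variables are complemented, which keeps $D$ in $\mathcal M(t,\lambda,C)$. Likewise, every nonconstant restriction of a positive network has a positive network.

If a leaf of a positive network equals $a$ and is pivotal for the root, then each node above it equals $a$ and is pivotal for all its ancestors. This gives:

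**Fact 1** *In any positive network for $f$, each node takes each value with probability at least $\rho$, and is pivotal for any given ancestor with probability at least $\rho$.*

Our substitute for independence is the following lemma. It resembles the two-set form of reverse hypercontractivity [19], which concerns two correlated samples. We need it for two parts of a single sample.

**Lemma 1** *There is $\kappa=\kappa(t,\lambda,C)$ such that the following holds for all $D\in\mathcal M(t,\lambda,C)$ and $0<p\le1/2$. If $k$ events depend on pairwise disjoint sets of variables and each has probability at least $p$, then their intersection has probability at least $p^{\kappa^{\lceil\log_2k\rceil}}$.*

**Proof:** By intersecting in pairs, it suffices to treat $k=2$.

We first recall Herbst's argument. Let $\|\nabla G(x)\|^2=\sum_i(G(x)-G(x^i))^2$, and suppose $\|\nabla G\|\le L$ everywhere. We have $E\,\mathrm{Cov}_i(e^G,G)\le E[e^{G(x)}(G(x)-G(x^i))^2]$, so (1) gives $\mathrm{Ent}(e^{sG})\le CL^2s^2Ee^{sG}$. Integrating the derivative of $s^{-1}\ln Ee^{sG}$ yields $\ln Ee^{s(G-EG)}\le CL^2s^2$ for all real $s$. Apply Jensen's inequality on an event $B$ and optimize $s$ to get
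$$|E[G\mid B]-EG|\le2L\sqrt{C\ln(1/\Pr B)}.\tag{2}$$
This holds for $D$ and for its conditional distributions.

Let $A$ depend on the variables in $S$, and $B$ on the others. Put $\Phi(x)=-\ln\Pr(B\mid x_S)$. Fix $x_S$, and let $\nu$ be the conditional law of the other variables. Flipping $i\in S$ reweights $\nu$ by
$$\psi_i=\exp\Big(-2\sum_{e\ni i,\,|e|\ge2}J_e\chi_e\Big)\in[e^{-2\lambda},e^{2\lambda}].$$
Hence, with $a_i=E_\nu[\psi_i\mid B]-E_\nu\psi_i$,
$$|\Phi(x)-\Phi(x^i)|=\big|\ln E_\nu[\psi_i\mid B]-\ln E_\nu\psi_i\big|\le e^{2\lambda}|a_i|.$$

Let $R_{ij}=\sum_{e\ni i,j}|J_e|$ for $i\ne j$, and $R_{ii}=0$. This symmetric matrix has row sums, and therefore operator norm, at most $t\lambda$. Flipping $j\notin S$ changes $\psi_i$ by at most $4e^{2\lambda}R_{ij}$. So $G=\sum_{i\in S}a_i\psi_i$, as a function of the variables outside $S$, has $\|\nabla G\|\le4e^{2\lambda}t\lambda\|a\|_2$. Inequality (2) for $\nu$ reads
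$$\|a\|_2^2\le8e^{2\lambda}t\lambda\|a\|_2\sqrt{C\Phi(x)}.$$
Thus $\|\nabla\Phi\|\le L\sqrt\Phi$ with $L=8e^{4\lambda}t\lambda\sqrt C$, and consequently $\|\nabla\sqrt\Phi\|\le L$ everywhere.

Now $E[e^\Phi\mid B]=1/\Pr B$, so Jensen's inequality gives $E[\sqrt\Phi\mid B]\le\sqrt{\ln(1/p)}$. Apply (2) to $\sqrt\Phi$ under $D$, once with $B$ and once with $A$. This gives $E[\sqrt\Phi\mid A]\le c\sqrt{\ln(1/p)}$, where $c=1+4L\sqrt C$. By Markov's inequality, $\Phi\le4c^2\ln(1/p)$ on at least half of the mass of $A$. Therefore
$$\Pr(A\cap B)=E[\mathbf 1_Ae^{-\Phi}]\ge(p/2)\,p^{4c^2}\ge p^{2+4c^2}.\qquad\square$$

In particular, a *bounded* number of large events on disjoint variables have a large intersection. The next lemma takes over the role that strong unimodality plays in [18]. Its reordering step is the one-dimensional Steinitz argument, familiar from integer programming [7].

**Lemma 2** *Let $c_1,\dots,c_k$ be Boolean functions of disjoint sets of variables, each taking each value with probability at least $p$, where $0<p\le1/2$. Let $\sigma=\sum_jw_jc_j$ with $w_j\in\{1,\dots,W\}$. Suppose $\Pr(\sigma\in I)\ge p$ for an interval $I$ of $r$ integers. Then each of the events*
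$$\sigma<\min I,\qquad\sigma>\max I,\qquad\sigma=s\quad(s\in I)$$
*is empty or has probability at least $(p/n)^K$, where $K$ depends only on $r,W,\kappa$.*

**Proof:** Fix a nonempty event from the list. We claim that it can be reached from any vector $(c_j)$ with $\sigma\in I$ by at most $r+2W$ flips.

For the first two events, flip in one direction only; $r$ flips suffice. For $\sigma=s$, take a smallest set of flips that reaches $s$. Order it by using an increasing flip when the current sum is below $s$, and a decreasing flip when it is above. The successive sums stay within $W$ of $I$. They are distinct, since the flips between two equal sums could be dropped. This proves the claim.

By pigeonhole, there are a set $T$ of at most $r+2W$ indices and values $(a_j)_{j\in T}$ such that, with probability at least $p/(2n+1)^{r+2W}$, replacing these $c_j$ by $a_j$ puts $\sigma$ in the chosen event. This condition involves only the $c_j$ with $j\notin T$. Intersect it with the events $c_j=a_j$, $j\in T$, using Lemma 1. $\square$

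The algorithm maintains a representation $f=F(z_1,\dots,z_m)$. The *meta-variables* $z_u$ are known positive networks whose leaves partition the relevant variables. The function $F$ is an unknown positive network on the leaves $z_1,\dots,z_m$. Fact 1 applies to the composed network. In Lemmas 3 to 5, nodes are those of $F$.

We cannot invoke Lemma 1 once per layer, since the depth is unbounded. The next lemma handles a whole path at once.

**Lemma 3** *Let $S$ be a nonempty set of at most $r$ meta-variables, where $r$ is a constant, and let $\alpha$ be any assignment to the others. The event that the meta-variables outside $S$ restrict $F$ to the same function as $\alpha$ does is large.*

**Proof:** Call a node *live* if its subtree meets $S$. For a live perceptron $h$ with threshold $\theta_h$, let $\sigma_h$ be the weighted sum of its children that are not live. It restricts $h$ to a function of its at most $r$ live children.

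Put $I_h=[\theta_h-rW,\theta_h-1]$. The restricted function is the constant 0 for $\sigma_h$ below $I_h$, and the constant 1 for $\sigma_h$ above $I_h$. A live child is pivotal for $h$ with probability at least $\rho$, so $\Pr(\sigma_h\in I_h)\ge\rho$. By Lemma 2, the event $E_h$ that $h$ is restricted in the same way as under $\alpha$ is large.

Fewer than $r$ perceptrons have two or more live children. For each of them we require $E_h$. The other live perceptrons form fewer than $2r$ chains, and each is restricted to the identity or to a constant. For each chain we proceed as follows.

* If $\alpha$ makes all its perceptrons identities, we require the same. This event is large by Fact 1.
* Otherwise let $h$ be the highest one that $\alpha$ makes constant. We require $E_h$, and we require all perceptrons above $h$ in the chain to be identities. Both events are large.

These $O(r)$ events depend on disjoint sets of variables, and together they force the desired restriction. Apply Lemma 1. $\square$

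Let $Q_u$ be the set of assignments to the other meta-variables on which $z_u$ is pivotal for $F$. We also regard it as an event. The following purely combinatorial lemma says that the variation of a linear form on $Q_u$ can be seen in few coordinates.

**Lemma 4** *Let $\ell$ be an integer linear form in the meta-variables other than $z_u$, and let $k=\min\{W,\ \max_{Q_u}\ell-\min_{Q_u}\ell\}$. There are $y,y'\in Q_u$ with $\ell(y')-\ell(y)\ge k$ whose Hamming distance is bounded by a function of $W$ alone.*

**Proof:** Choose $y,y'\in Q_u$ with $\ell(y')-\ell(y)\ge k$ at minimum distance. Let $N$ be the set of coordinates where they differ. Call disjoint nonempty subsets of $N$ *free* if, starting from one fixed endpoint $y$ or $y'$, flipping any union of them stays in $Q_u$.

*There are no $W+1$ free sets.* Suppose there are, with endpoint $y$; the other case is symmetric. Flipping one set gives a point $y''\in Q_u$ closer to $y'$. By minimality $\ell(y')-\ell(y'')<k$, so the flip raises $\ell$ by at least 1. Flipping $W$ of the sets then raises $\ell$ by at least $k$ while changing fewer than $|N|$ coordinates. This contradicts minimality.

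Membership in $Q_u$ is a conjunction of one condition for each ancestor of $z_u$: the weighted sum of its children that do not lead to $z_u$ must lie in a certain interval of at most $W$ integers. Call a node $c$ *active* if the set $N_c$ of members of $N$ in its subtree is nonempty. We bound the branching of the tree of active nodes in two ways.

*Each perceptron $h$ has $O(W^4)$ active children.* Consider those that do not lead to $z_u$, and put $d_c=w_c(c(y')-c(y))$. If a group of them has $\sum d_c=0$, flipping their sets $N_c$ leaves the sum at $h$ unchanged. Disjoint groups of this kind give free sets, so there are at most $W$ of them. In particular, at most $W$ children have $d_c=0$.

Suppose that both signs occur at least $W^2(W+1)$ times. Then some values $a>0$ and $-a'<0$ each occur at least $W(W+1)$ times. Grouping $a'$ copies of the first with $a$ copies of the second gives $W+1$ disjoint groups of sum zero. So one sign occurs fewer than $W^2(W+1)$ times.

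Next suppose that $|\sum_cd_c|>2W(W+1)$. Then $h$ is not an ancestor of $z_u$, and at one endpoint its sum is more than $W(W+1)$ away from its threshold. From that endpoint any $W+1$ of the sets $N_c$ are free. Hence $|\sum_cd_c|\le2W(W+1)$, and the other sign occurs $O(W^4)$ times.

*The path from the root to any $z_v\in N$ branches at most $3W+2$ times.* For $h$ on the path, let $M_h$ be the union of $N_c$ over the children $c$ of $h$ that are off the path. We say that $h$ *branches* if $M_h\neq\emptyset$. Let $h_0$ be the least common ancestor of $z_u$ and $z_v$.

Strictly above $h_0$, each $M_h$ affects only the condition at $h$, which both endpoints satisfy. The nonempty sets $M_h$ are therefore free, and at most $W$ of these perceptrons branch.

Suppose that $2W+2$ perceptrons strictly below $h_0$ branch. At either endpoint, each acts on its path child as the identity or as a constant. If the highest $W+1$ are identities at both endpoints, their sets $M_h$ are free. Otherwise one of them is constant at some endpoint, and from that endpoint the sets $M_h$ of the lowest $W+1$ are free. Both cases are impossible, so the total is at most $W+1+(2W+1)$.

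The two bounds give $|N|\le O(W^4)^{3W+2}$. $\square$

We arrive at our main tool.

**Lemma 5** *Let $\ell$ be as in Lemma 4, and let $I$ be an interval of at most $W$ integers. Then the event $Q_u\cap\{\ell\notin I\}$ is either empty or large.*

**Proof:** Suppose it is nonempty, and take $y,y',N,k$ from Lemma 4. Apply Lemma 3 to $S=N\cup\{z_u\}$ and the common part of $y$ and $y'$. We obtain a large event $E$ on the meta-variables outside $S$. Completing any assignment in $E$ by $y_N$ and by $y'_N$ gives two points of $Q_u$ whose values of $\ell$ differ by at least $k$.

One of these two values lies outside $I$. If $k=W$, this is because $I$ is too short. If $k<W$, the two values are the minimum and the maximum of $\ell$ on $Q_u$, and $I$ does not contain both.

So one of the two completions works on at least half of the mass of $E$. Intersect that part of $E$ with the $|N|$ events that prescribe this completion, using Fact 1 and Lemma 1. $\square$

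We now turn to what the learner can measure. Conditioning on $x_i$ changes the law of the other variables, so we measure the effect of *setting* $x_i$ instead. This is done by importance weighting.

**Lemma 6** *Let $S$ consist of one or two variables, each taking each value with probability at least $\rho/2$. Let $\phi$ be a known, efficiently computable Boolean function, and let*
$$T=E\big[\phi(x)\big(f(x^{S\leftarrow a})-f(x^{S\leftarrow a'})\big)\big].\tag{3}$$
*The cases $T=0$ and $|T|\ge\gamma$ can be distinguished, and the sign found in the second case, with confidence $1-\delta$ in time polynomial in $n$, $1/\rho$, $1/\gamma$, $1/(1-2\eta_0)$ and $\ln(1/\delta)$.*

**Proof:** For $i\in S$, the probability that $x_i=1$ given the other variables is the logistic function of $2\sum_{e\ni i}J_e\chi_{e\setminus i}(x)$. The conditional probability of either value varies by a factor of at most $e^{4\lambda}$, so it is always at least $b=e^{-4\lambda}\rho/2$. The coefficients $2J_e$ therefore have $\ell_1$ norm at most $4\lambda+\ln(1/b)$.

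We use Theorem 3.1 of [17]. Suppose $X\in[-1,1]^k$, $Y\in\{0,1\}$ and $E[Y\mid X]=u(w\cdot X)$, where $u:\mathbb R\to[0,1]$ is known, nondecreasing and 1-Lipschitz, and $\|w\|_1\le\Lambda$. The theorem gives an algorithm that finds, with confidence $1-\delta$, a vector $v$ with $E(u(v\cdot X)-u(w\cdot X))^2\le\xi^2$, in time polynomial in $k,\Lambda,1/\xi,\ln(1/\delta)$.

Apply it to the features $\chi_{e\setminus i}$ and clip the predictions to $[b,1-b]$. The ratio $r_i(x)=D(x^i)/D(x)$ equals $1/\Pr(x_i\mid\text{others})-1$. We thus obtain an estimate $\hat r_i\in[0,1/b]$ with $E|\hat r_i-r_i|\le\xi/b^2$.

For $A\subseteq S$ let $r_A(x)=D(x^A)/D(x)$. Then $r_\emptyset=1$ and $r_{\{i,j\}}(x)=r_i(x)r_j(x^i)$. Since $E[r_i(x)G(x^i)]=EG$ for every $G$, the estimate $\hat r_i(x)\hat r_j(x^i)$ has mean absolute error at most $2\xi/b^3$.

Splitting according to $x_S$ writes $T$ as a signed sum of at most eight terms
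$$E[\phi'(x)f(x^A)]=E[\phi'(x^A)\,r_A(x)f(x)]$$
with $\phi'$ known and Boolean. By Hoeffding's inequality, each can be estimated from polynomially many fresh examples, with bias at most $2\xi/b^3$. Noise replaces $f$ by $\eta+(1-2\eta)f$, which multiplies (3) by $1-2\eta$. It suffices to estimate the result within $(1-2\eta_0)\gamma/3$. $\square$

For each $z_u$ fix one of its leaves $x_{i(u)}$. Let $P_u$ be the event that this leaf is pivotal for $z_u$; it is the sure event if $z_u$ is a variable. The event $P_u$ is large, the learner can evaluate it, and on it $z_u=x_{i(u)}$.

Borrowing a term from reliability theory [2], call a nonconstant perceptron $g$ with weights in $\{1,\dots,W\}$, on a set $U$ of at least two meta-variables, a *module* if $F$ depends on $U$ only through $g$. In that case write $F=F'(g,\text{rest})$. Fixing all but one input of $g$ so that the last one is pivotal shows that $F'$ is a restriction of $F$. Hence **replacing $U$ by the single meta-variable $g$ gives a valid representation again**. Fixing the rest so that $g$ is pivotal shows that $g$ is also a restriction of $F$.

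Modules are recognized by our first statistic, defined for $z_u\in U$:
$$\mathrm{Mod}(g,u)=E\Big[\mathbf 1(z_u\text{ is not pivotal for }g)\,\big(f(x^{i(u)\leftarrow1})-f(x^{i(u)\leftarrow0})\big)\Big].$$

**Lemma 7** *Let $g$ be a nonconstant perceptron on $U$, $|U|\ge2$, with weights in $\{1,\dots,W\}$. If $g$ is a module, then every $\mathrm{Mod}(g,u)$ is zero. Otherwise one of them is large.*

**Proof:** The input $z_u$ is pivotal for $g$ iff $\ell_u\in I_u$, where
$$\ell_u=\sum_{z_v\in U,\ v\ne u}w_vz_v,\qquad I_u=[\theta-w_u,\theta-1].\tag{4}$$
So $\mathrm{Mod}(g,u)=\Pr(P_u\cap Q_u\cap\{\ell_u\notin I_u\})$. For a module this event is empty.

Conversely, suppose that $Q_u\cap\{\ell_u\notin I_u\}$ is empty for every $z_u\in U$. Then a single flip in $U$ that preserves $g$ also preserves $F$. Since $g$ is monotone, each of $g^{-1}(0)$ and $g^{-1}(1)$ is connected by single flips. So $g$ is a module.

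If $g$ is not a module, one of these sets is therefore nonempty, and it is large by Lemma 5. It shares no variable with $P_u$, so Lemma 1 applies. $\square$

There are exponentially many perceptrons to try. Our second statistic shortens the list. For $u\ne v$ put
$$F_{uv}=F|_{z_u=1,z_v=0}-F|_{z_u=0,z_v=1}.$$
For each monomial $\pi$ of degree at most $2W$ in the remaining meta-variables, define
$$\mathrm{Sym}(u,v,\pi)=E[\mathbf 1_{P_u}\mathbf 1_{P_v}\,\pi\,F_{uv}].$$
This has the form (3), with $S=\{i(u),i(v)\}$, $a=10$ and $a'=01$. Let $\mathrm{Cl}(u)$ consist of $z_u$ and all $z_v$ for which every $\mathrm{Sym}(u,v,\pi)$ is reported to be zero.

The *candidates* are the AND and the OR of each pair of meta-variables, together with all nonconstant perceptrons with at least two inputs that are obtained as follows. Concatenate at most $W$ disjoint sets $\mathrm{Cl}(u)$, each listed in order of index. Cut the list into at most $W$ consecutive blocks. Give each block a weight in $\{1,\dots,W\}$, and choose an integer threshold. There are $n^{O(W)}$ candidates.

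**Lemma 8** *Suppose that $m\ge2$, and that $\mathrm{Sym}$ is reported correctly whenever it is zero or large in absolute value. Then some candidate is a module.*

**Proof:** A perceptron of $F$ whose children are all leaves is a module, so modules exist. Take a module $g$ with $|U|$ minimum. If $|U|=2$, then $g$ is an AND or an OR. Assume $|U|\ge3$.

No $z_u$ is pivotal for $g$ when the other inputs are all 0 or all 1. Otherwise $g=z_u\vee g'$ or $g=z_u\wedge g'$ for a restriction $g'$ of $g$, and $g'$ would be a smaller module.

Fix $z_u\in U$. We claim that another meta-variable $z_v$ lies in $\mathrm{Cl}(u)$ iff $z_v\in U$ and $F_{uv}\equiv0$. If $F_{uv}\equiv0$, all the statistics vanish. It remains to exclude two cases.

*Case 1: $z_v\in U$ and $F_{uv}\not\equiv0$.* The nonzero values of $F_{uv}$ all have the sign of $w_u-w_v$. By Lemma 3 they occur on a large event. By Lemma 1, $|\mathrm{Sym}(u,v,1)|$ is large.

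*Case 2: $z_v\notin U$.* With the notation (4), let $E=Q_v\cap\{\ell_u\notin I_u\}$. Take any point of $Q_v$ and set all of $U$ to the value that $g$ has there. This preserves $g$, so the point stays in $Q_v$, and $z_u$ is now not pivotal for $g$. Thus $E$ is nonempty, and it is large by Lemma 5.

When $\ell_u\notin I_u$, the function $F$ ignores $z_u$. Hence $E$ depends on neither $z_u$ nor $z_v$, and $F_{uv}=-\mathbf 1_E$ whenever $\ell_u\notin I_u$. The polynomial $q=\prod_{s\in I_u}(\ell_u-s)^2$ is 0 when $\ell_u\in I_u$ and at least 1 otherwise. Therefore
$$E[\mathbf 1_{P_u}\mathbf 1_{P_v}\,q\,F_{uv}]\le-\Pr(P_u\cap P_v\cap E),$$
and this probability is large by Lemma 1. The polynomial $q$ has degree at most $2W$, and the absolute values of its coefficients sum to at most $(2nW)^{2W}$. So some $|\mathrm{Sym}(u,v,\pi)|$ is large. The claim follows.

The condition $F_{uv}\equiv0$ says that exchanging $z_u$ and $z_v$ preserves $F$. It defines an equivalence relation on $U$, whose classes are the sets $\mathrm{Cl}(u)$. Inputs of equal weight are equivalent. So there are at most $W$ classes, and each weight value occurs in only one of them.

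Since $g$ is a restriction of $F$, permuting the weights inside a class does not change the function $g$. We may therefore sort them in order of index. The weights then form at most $W$ consecutive blocks, and $g$ is a candidate. $\square$

Let $\gamma=(\rho/n)^K$, with $K\ge1$, be a common lower bound for the large quantities of Lemmas 7 and 8. Every test below uses Lemma 6 with this $\gamma$ and fresh examples.

**Algorithm LearnDependent**$(n,\rho,\eta_0,\delta)$

1. Estimate every $\Pr(x_i=1)$ within $\rho/4$. Retain the variables whose estimates lie in $[3\rho/4,\,1-3\rho/4]$.
2. For each retained variable, test $E[f(x^{i\leftarrow1})-f(x^{i\leftarrow0})]$. Drop the variable if the result is zero, and complement it if the result is negative. If no variable is left, return the majority label. Otherwise take those that are left as the meta-variables.
3. While at least two meta-variables remain:
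   * test all the $\mathrm{Sym}(u,v,\pi)$ and list the candidates;
   * find a candidate $g$ for which every $\mathrm{Mod}(g,u)$ tests zero, and stop with failure if there is none;
   * replace the inputs of $g$ by the new meta-variable $g$.
4. Undo the complementations and return the last meta-variable.

**Theorem 1** *Fix $W,t,\lambda,C$. Under every unknown $D\in\mathcal M(t,\lambda,C)$,* **LearnDependent** *exactly learns every μ-perceptron network of relevance at least $\rho$ with integer weights in $[-W,W]$, whatever its depth and thresholds. It returns a network of the same class, in time polynomial in $n$, $1/\rho$, $1/(1-2\eta_0)$ and $\ln(1/\delta)$.*

**Proof:** There are fewer than $n$ rounds and $n^{O(W)}$ tests in all. Divide $\delta$ equally among the tests and estimates, and assume that all succeed.

Step 1 retains every relevant variable, and every retained variable meets the hypothesis of Lemma 6. The target is monotone in each variable. So the statistic of Step 2 is zero for an irrelevant variable, and otherwise has the correct sign and absolute value at least $\rho$. A constant target is recovered from $O(\ln(n/\delta)/(1-2\eta_0)^2)$ labels.

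For a nonconstant target, Step 3 starts from a valid representation. In each round, Lemma 8 supplies a module, and by Lemma 7 exactly the modules pass the test. The representation thus stays valid and $m$ decreases. When $m=1$, $F$ is the identity, so $f=z_1$. The time bound follows from Lemma 6. $\square$

The hypothesis of [18] concerns $\epsilon_s$ rather than $\rho$. At constant depth it still suffices.

**Theorem 2** *There is $K=K(W,t,\lambda,C)$ such that, under every $D\in\mathcal M(t,\lambda,C)$, a network of depth $d\ge1$ has relevance at least $(\epsilon_s/n)^{Kd^K}$. For fixed $d$, it is therefore exactly learnable in time polynomial in $n$, $1/\epsilon_s$, $1/(1-2\eta_0)$ and $\ln(1/\delta)$.*

**Proof:** Delete the subtrees of weight zero, absorb the constant perceptrons, and push negations to the leaves. Every remaining node takes each value with probability at least $\epsilon_s$.

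Let $h$ be a perceptron with threshold $\theta$, and let $c$ be one of its children. Taking $G=sh$ in (1) and letting $s\to0$ gives
$$\mathrm{Var}(h)\le\frac C2\sum_i\Pr\big(h(x)\ne h(x^i)\big).$$
So some variable is pivotal for $h$ with probability at least $\epsilon_s/(Cn)$. When this happens, the weighted sum $\sigma$ of the children other than $c$ lies in $[\theta-2W,\theta+W]$. The child $c$ is pivotal iff $\sigma\in[\theta-w_c,\theta-1]$. By Lemma 2, this event is empty or has probability at least $(\epsilon_s/n)^{O(1)}$.

Along the path from a relevant variable $x_i$ to the root, none of these events is empty. Together with $x_i=a$, they are at most $d+1$ events on disjoint sets of variables. Apply Lemma 1. $\square$

Under a product distribution the last probabilities simply multiply. The exponent is then $O(d)$, as in [18].

## 4 THE UNIQUENESS THRESHOLD

Fix $\Delta\ge3$ and $\beta>0$. Consider the Ising models of maximum degree $\Delta$ with coupling $\beta$ and no external field. Theorems 1 and 2 cover all of them when $(\Delta-1)\tanh\beta<1$. In this section we assume
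$$(\Delta-1)\tanh\beta>1.$$
Disjoint groups of variables can then act as copies of one another. Using copies to defeat the read-once restriction is the idea of [15], and storing a bit in the phase of a spin system is an idea used in [22].

**Lemma 9** *For all integers $k,q\ge2$ there is such an Ising model on $V$ variables, with $k^6\le V\le\mathrm{poly}(k,q)$, and a partition of its variables into $q$ groups, with the following properties. Let $M=\sum_i(2x_i-1)$, let $M_j$ be the same sum over group $j$, and put $v^2=EM^2$, $Z=M/v$ and $Z_j=qM_j/v$.*

1. *The distribution function of $Z$ is within $k^{-3}$ of the standard normal one.*
2. *With probability at least $1-e^{-k}$, we have $|Z_j-Z|<k^{-2}$ for all $j$.*

**Proof:** For every $r$ there is a $\Delta$-regular graph of girth greater than $2r$ on $N$ vertices, where $2^r\le N\le\Delta^{O(r)}$ [8]. Each vertex has at least $(\Delta-1)^r$ vertices at distance $r$.

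By Griffiths' inequalities [12], spin correlations in a ferromagnet are nonnegative and do not increase when edges are deleted. Keeping only a shortest path shows that spins at distance $r$ have correlation at least $(\tanh\beta)^r$. The total spin of this graph thus has mean zero and variance at least
$$N\big((\Delta-1)\tanh\beta\big)^r\ge N^{1+\alpha},\qquad\alpha=\alpha(\Delta,\beta)>0.$$

Take $Nk^6$ disjoint copies, so that $V=N^2k^6$ and $v^2\ge VN^\alpha$. The total spins of the copies are independent, are bounded by $N$, and have variance at least $N$. The Berry–Esseen theorem gives the first property.

Now assign the variables to groups uniformly at random. For every fixed $x$ and $j$, Hoeffding's inequality bounds the probability that $|qM_j-M|\ge v/k^2$ by $2\exp(-2N^\alpha/(k^4q^2))$. This is at most $e^{-k}/q$ for a suitable $r=O(\log(kq))$. Sum over $j$, average over $x$, and fix a partition that does at least as well as the average. $\square$

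Any threshold of $Z_j$ is a perceptron with unit weights on group $j$.

**Theorem 3** *For infinitely many $n$ there are such an Ising model and two inequivalent depth three μ-perceptron networks with all weights $+1$, both with $\rho,\epsilon_s\ge n^{-O(1)}$, that cannot be distinguished with confidence $2/3$ from fewer than $\exp(n^{\Omega(1)})$ noiseless examples.*

**Proof:** Use Lemma 9 with $q=2$ and $k$ large, and add an isolated variable $x_0$. With constant probability $Z_1,Z_2\ge1$, and likewise $Z_1,Z_2\le-1$. So there are $s,s'\ge1$ for which both
$$E_1=\{Z_1=s,\ Z_2\ge1\}\quad\text{and}\quad E_2=\{Z_2=-s',\ Z_1\le-1\}$$
have probability $\Omega(1/n)$. Put $g_1=\mathbf 1(Z_1\ge s)$, $g_2=\mathbf 1(Z_2>-s')$, and
$$f=g_2\wedge(g_1\vee x_0),\qquad f'=g_1\vee(g_2\wedge x_0).$$
These networks differ exactly when $g_1=1$ and $g_2=0$. That event is nonempty, but it forces $Z_1-Z_2\ge2$ and so has probability at most $e^{-k}$. Distinguishing them takes $\Omega(e^k)=\exp(n^{\Omega(1)})$ examples.

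It remains to bound the relevance. One flip changes $D(x)$ by a factor of at most $e^{2\beta\Delta}$. Hence, if every point of $E_1$ (or of $E_2$) is within $O(1)$ flips of some event, that event has probability at least $n^{-O(1)}$.

On $E_1$ with $x_0=0$, both networks equal $g_1$, and every variable of group 1 with value 1 is pivotal. Any prescribed variable of group 1 can be given value 1 by an exchange within the group, and it stays pivotal if it is then flipped. The same argument applies to group 2 on $E_2$ with $x_0=1$, with the roles of 0 and 1 exchanged. Finally, one flip from $E_1$ gives $g_1=0$ and $g_2=1$, where $x_0$ is pivotal. Thus the relevance is at least $n^{-O(1)}$, and by Fact 1 so is $\epsilon_s$. $\square$

Relaxing exact identification to approximation does not help. We make the following standard assumption: there is a family of functions $\{0,1\}^k\to\{0,1\}$, pseudorandom against polynomial size circuits, whose members have majority circuits of constant depth and polynomial size. Naor and Reingold [20] derive this from the decisional Diffie–Hellman assumption, and also from the hardness of factoring Blum integers.

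**Theorem 4** *Under this assumption there is a constant $d$ such that no polynomial time algorithm learns depth $d$ μ-perceptron networks with weights $\pm1$ and $\epsilon_s\ge1/n$, under these Ising models, to error $1/10$ with confidence $2/3$. This holds even if the model is known and the hypothesis is an arbitrary polynomial size circuit.*

**Proof:** Unfold a member $\Gamma$ of the family into a constant depth formula of majority gates with at most $L=\mathrm{poly}(k)$ leaves, each a literal of $\xi_1,\dots,\xi_k$. Replace every leaf $l$ by $(l\wedge\xi_{k+1})\vee\xi_{k+2}$, and call the result $\Gamma'$. It equals $\Gamma$ when $(\xi_{k+1},\xi_{k+2})=(1,0)$. All the original gates are 0 when both new bits are 0, and 1 when $\xi_{k+2}=1$.

For each of the $k+2$ bits, take an independent model from Lemma 9 with $q=L+2$, and define the bit to be $\mathbf 1(Z>0)$. Replace its $j$-th occurrence in $\Gamma'$ by the perceptron $\mathbf 1(Z_j>0)$. From the last two groups form the *guard*
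$$\mathbf 1(Z_{q-1}\ge2k^{-2})\ \vee\ \mathbf 1(Z_q\le-2k^{-2}).$$
Let $f$ be the AND of the resulting formula and all the guards. It is a constant depth μ-perceptron network on $n=\mathrm{poly}(k)$ variables.

Outside an event of probability $(k+2)e^{-k}$, a satisfied guard forces every $Z_j$ of its model to have the sign of $Z$. There $f$ equals the AND of $\Gamma'(\xi)$ and the guards. By Lemma 9, each guard fails with probability $\Theta(k^{-2})$, and each bit is 1 with probability $1/2+o(1)$. Every node therefore takes each value with probability $\Omega(k^{-2})$, which exceeds $1/n$ for large $k$.

Given an oracle for $\Gamma$, we can thus label polynomially many examples correctly, except with negligible probability. Run the supposed learner on them, and measure its error on $k$ fresh examples. The measured error is at most $0.11$ with probability at least $2/3-o(1)$.

Now let the oracle be a truly random function. With probability $1-o(1)$, no value of $(\xi_1,\dots,\xi_k)$ repeats, and a fraction $1/4-o(1)$ of the fresh labels are new fair coins. The measured error then exceeds $0.12$ with probability $1-o(1)$.

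The distribution of the unlabeled examples does not depend on the oracle. By averaging, they can be fixed in advance without reducing the gap. This gives a polynomial size circuit that distinguishes the family from random functions, a contradiction. $\square$
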